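# Lower bounds for ranking the outliers in the robust facility location problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithms of Wang, Xu and Wu for the robust facility location problem with penalties discard the last $q$ clients of one of several rankings, none of which depends on $q$. We study the limits of this approach. Their rankings can lose a factor arbitrarily close to 3, so their second algorithm is not a 2-approximation. Every deterministic algorithm with $k$ rankings has ratio at least $(k+1)^{1+1/k}/k$, and this is tight if running time is unrestricted. For every fixed $k$, no such algorithm reaches $\gamma+2^{-k-4}$ in polynomial time unless P = NP, where $\gamma=1.463\ldots$ is the threshold for ordinary facility location. Finally, we give a polynomial-time algorithm whose ratio is $4+\epsilon$ with one ranking, matching the lower bound, and is below 3 with three rankings.

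## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities and connects every client at minimum total cost. Its approximation ratio was lowered over many years, with 3, 1.61 and 1.488 among the milestones [10,9,12]. The construction of Guha and Khuller [7] makes it NP-hard to beat $\gamma=1.46305\ldots$, the root of $\gamma=1+2e^{-\gamma}$. Building on work of OpenAI [16], Hajiaghayi et al. [8] recently attained $\gamma$.

Charikar et al. [3] introduced the robust facility location problem (RFLP), in which $q$ clients may be discarded as outliers, and the facility location problem with penalties (FLPWP). For the RFLP, Jain et al. [9] obtained ratio 2 and Luo [15] obtained a ratio below 1.52. For the FLPWP, Byrka and Lewandowski [2] obtained 1.488. Wang et al. [17] merged the two models into the robust facility location problem with penalties (RFLPWP). They gave a primal–dual 3-approximation, stated that scaling and greedy augmentation improve it to 2, and asked for further improvements.

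Both algorithms of [17] choose outliers in the same way. Each guess of the most expensive optimal facility yields a dual ascent in which $q$ determines only the stopping time. So each guess yields one ranking of the clients, valid for all $q$, whose last $q$ members are discarded. We ask what can be achieved with $k$ such rankings, however they are constructed and however the remaining clients are served. We obtain four results, all for deterministic algorithms.

First, the particular rankings of [17] lose a factor of 3 for every scaling parameter, even if the remaining clients are served optimally. This refutes Theorem 2 of [17]. The ratio 2 itself can be recovered with other rankings.

Second, $k$ rankings cannot give a ratio below
$$\rho_k:=\frac{(k+1)^{1+1/k}}{k},$$
and $\rho_k$ is attainable with unlimited time. Since $\rho_1=4$, $\rho_3>2.11$ and $\rho_8>1.48$, the ratios 3, 2 and $\gamma$ need at least two, four and nine rankings, respectively.

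Third, although $\rho_9<1.44$, no constant number of rankings reaches $\gamma$ in polynomial time unless P = NP. More precisely, ratio $\gamma+\epsilon$ needs more than $\log_2(1/\epsilon)-4$ rankings. This is our main lower bound. For $k\ge 9$ it is strictly above both $\rho_k$ and the Guha–Khuller bound. It does not apply to algorithms with an unbounded number of rankings.

Fourth, we attain ratio $2r_k+\epsilon$ with $k$ rankings in polynomial time, where $r_k>1$ is the root of $r^k=r^{k-1}+1$. This is $4+\epsilon$ for $k=1$, so the polynomial-time threshold for one ranking is exactly 4. For $k=2$ and $k=3$ we get 3.237 and 2.932.

The closest earlier work concerns incremental approximation. The doubling method of Lin et al. [13] and Chrobak et al. [4] turns an $a$-approximation into one ranking of ratio $4a$. This would exceed 5.85 even for $a=\gamma$. The constant 4 is the known value of online bidding [4], and $\rho_k$ is the known value of contract scheduling on $k$ processors [1,14]. Our second result transfers these constants to facility location. To our knowledge, the other three results are new.

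Section 2 defines the model. Sections 3, 4 and 5 prove the three lower bounds. Section 6 gives the algorithm, and Sect. 7 lists open questions.

## 2 Preliminaries

An instance has facilities $\mathcal F$ with opening costs $f_i$, a set $\mathcal C$ of $n$ clients with penalties $p_j$, and metric connection costs $c_{ij}$. All data are finite and nonnegative, and points may coincide. Write $f(S)=\sum_{i\in S}f_i$, $c(j,S)=\min_{i\in S}c_{ij}$ and $x^+=\max\{x,0\}$, with $c(j,\emptyset)=\infty$.

Given the number $q$ of outliers, we call $m=n-q$ the *quota*. A solution *keeps* a set $A$ of at least $m$ clients and opens a set $S$ of facilities. Its cost is
$$f(S)+\sum_{j\in A}\min\{p_j,c(j,S)\}.$$
Let $OPT(m)$ be the minimum cost.

A *ranking* is a linear order of $\mathcal C$. A deterministic algorithm is a *$k$-ranking algorithm* if every instance has $k$ rankings such that, for every quota, the kept set is a prefix of one of them. The algorithm need not compute these rankings. The ranking used, the open facilities and the penalized clients may all depend on the quota.

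We recall how outliers are chosen in [17].

1. A facility is guessed and made free, and all more expensive facilities are removed. Opening costs are multiplied by $\delta$, where $\delta=1$ in the first algorithm and $\delta=0.7192$ in the second.
2. The budgets $\alpha_j$ of unfrozen clients grow at unit rate. Facility $i$ is paid for when $\sum_j(\alpha_j-c_{ij})^+$ reaches its scaled cost, the sum including frozen clients. A client freezes when its budget reaches its penalty or its distance to a paid facility.
3. The process stops once $m$ clients are frozen. Any excess in the last batch is discarded, farthest first.

Later steps never change the outliers. If ties are broken independently of $q$, each guess therefore contributes one ranking.

In all our lower bounds the penalties are too large to be used, so the bounds also hold for the RFLP.

## 3 A lower bound of 3 for the primal–dual rankings

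### 3.1 The instance

Fix $\delta>0$ and an integer $h\ge2$, and let $\Delta=3+2\delta$. The metric is a tree with two parts.

- The first part has a centre holding $h$ clients. For $i=1,\dots,h^2$, a unit edge joins the centre to a facility $u_i$ of cost 2, and another unit edge joins $u_i$ to a client $v_i$.
- The second part has a facility $w$ of cost 3, and $h^2$ clients at distance $1+2\delta/h$ from $w$.

An edge of length $\Delta$ joins $w$ to the centre. Every penalty is $\Delta$, and the quota is $m=h^2$.

### 3.2 Analysis

**Lemma 1** *For every guess, the dual ascent with parameter $\delta$ keeps only clients of the first part.*

*Proof* Suppose that $w$ is guessed. Each $u_i$ receives contributions from $h+1$ clients at distance 1, so all the $u_i$ are paid for at time $1+2\delta/(h+1)$. At that time the clients of the first part freeze until the quota is met. The clients of the second part cannot freeze before the later time $1+2\delta/h$.

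Suppose instead that some $u_i$ is guessed. Then $w$ is removed, and no client of the second part freezes before time $\Delta$. Every client of the first part would freeze by time $1+2\delta<\Delta$. □

**Theorem 1** *For every $\delta>0$, an algorithm that takes its outliers from the dual ascent of [17] has ratio at least 3. This holds even if it tries all guesses and serves the kept clients optimally.*

*Proof* By Lemma 1, at least $h^2-h$ of the clients $v_i$ are kept. If $u_i$ is open, then $u_i$ and $v_i$ together cost 3. Otherwise $v_i$ alone costs at least 3. So the total cost is at least $3(h^2-h)$. Serving the second part instead costs $h^2+2\delta h+3$. The ratio of these quantities tends to 3 as $h\to\infty$. □

For $\delta=0.7192$ and $h=10$, the second algorithm of [17] pays at least 270, while the optimum is below 118. The error lies in Lemmas 4 and 5 of [17]. Their sum of gains treats the current and optimal solutions as if they had the same outliers. Luo's augmentation for the RFLP [15] avoids this difficulty by reselecting the outliers.

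## 4 The exact bound for $k$ rankings without a time limit

### 4.1 The instance

Fix $k\ge1$ and $1\le\rho<\rho_k$. Choose a rational $\lambda>1$ with $\sigma:=\lambda\rho<\rho_k$. Then choose integers $T>k$ and $N$ such that
$$\sigma^{k+1}(\sigma/\rho_k)^{T-k}<1,\qquad \lambda^{N-1}\ge\sigma^T. \tag{1}$$

Place sites $0,\dots,N$ on a line with spacing $\Delta>\rho\lambda^N$. Site $i$ holds $2^i$ clients and one facility of cost $\lambda^i$. Every penalty is $\Delta$.

### 4.2 Analysis

The following product argument is in the spirit of the ray-search bound of Kupavskii and Welzl [11].

**Lemma 2** *On this instance, every $k$-ranking algorithm has ratio greater than $\rho$ for some quota.*

*Proof* Suppose not. For quota $2^i$ the algorithm pays at most $\rho\lambda^i<\Delta$, so it opens the facility of every site at which it keeps a client. It also keeps a client at a site of index at least $i$, since the lower sites hold only $2^i-1$ clients.

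Set $i_0=0$. For $t=1,\dots,T$, let $A_t$ be the set kept for quota $2^{i_{t-1}+1}$. Let $i_t>i_{t-1}$ be the highest site that $A_t$ meets, and let $w_t$ be the total opening cost of the sites that it meets. With $x_t=\lambda^{i_t}$, we have
$$1\le x_t\le w_t\le\sigma x_{t-1}.$$
Thus $x_t\le\sigma^t$, and (1) ensures that all these quotas are available. Put $u_t=x_t/x_{t-1}\le\sigma$.

Assign each $t$ to a ranking of which $A_t$ is a prefix. Let $s<t$ be consecutive indices assigned to one ranking. Since $A_s$ misses site $i_t$, we have $A_s\subset A_t$ and $w_s\le w_t-x_t$. Hence
$$\frac{w_s}{w_t}\le1-\frac{u_t}{\sigma}\le\left(\frac{\sigma}{\rho_k u_t}\right)^k. \tag{2}$$
The last inequality holds because the maximum of $u^k(1-u/\sigma)$ over $u>0$ is $(\sigma/\rho_k)^k$, attained at $u=k\sigma/(k+1)$.

Multiply (2) over all $t$ that are not first in their ranking. There are at least $T-k$ such indices, and the product of their $u_t$ is at least $x_T/\sigma^k$. The left sides telescope within each ranking, so their product is at least $(\sigma x_T)^{-k}$. Taking $k$th roots gives
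$$\frac1{\sigma x_T}\le\left(\frac\sigma{\rho_k}\right)^{T-k}\frac{\sigma^k}{x_T},$$
which contradicts (1). □

The converse is the usual doubling construction [4,13], spread over $k$ rankings.

**Lemma 3** *Any deterministic $a$-approximation algorithm for the RFLPWP yields a $k$-ranking algorithm of ratio $a\rho_k$.*

*Proof* Run the given algorithm for all quotas $0,\dots,n$, and put $r=(k+1)^{1/k}$. For each integer $t$, let $B_t$ be a largest kept set among the computed solutions of cost at most $r^t$, with ties broken consistently. For all sufficiently small $t$, this is the kept set $B$ of one solution of cost zero. Ranking $b$ lists the sets $B_t$ with $t\equiv b\pmod k$ in increasing order of $t$, skipping repeated clients.

Quotas $m\le|B|$ cost nothing. For any other $m$, take the least $t$ with $|B_t|\ge m$. Then $a\,OPT(m)>r^{t-1}$. The first $m$ clients of ranking $t\bmod k$ lie in $B_t\cup B_{t-k}\cup\cdots$. They can therefore be handled at cost at most $r^t/(1-r^{-k})=\rho_kr^{t-1}$. □

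Lemma 2, together with Lemma 3 for $a=1$, gives the following.

**Theorem 2** *If running time is unrestricted, the best ratio of a $k$-ranking algorithm for the RFLPWP is exactly $\rho_k$. The lower bound holds on the line.*

## 5 Hardness above 1.463 for every fixed number of rankings

We construct $k+1$ quotas whose intended solutions gradually replace copies of a hard UFLP instance by a single expensive facility. If the copies are costly to serve, no ranking is good for two of these quotas.

### 5.1 The instance

We start from the gap form of the Guha–Khuller bound and recall its derivation.

**Lemma 4** *For every rational $\beta'$ with $1<\beta'<\gamma$, it is NP-hard to distinguish UFLP instances of optimum at most 1 from those of optimum at least $\beta'$.*

*Proof* We use Feige's theorem [5] in the form given in [6]. For every $\eta>0$, given a set system on $N$ elements and an integer $h$, it is NP-hard to distinguish the following cases.

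- Some $h$ sets cover all elements.
- Any $x\le3h$ sets leave at least $(e^{-x/h}-\eta)N$ elements uncovered.

(The statement in [6] has $(1-1/h)^x$ in place of $e^{-x/h}$. We may assume that $h$ is large, since bounded $h$ is decided by enumeration.)

As in [7], the sets are facilities and the elements are clients. A connection costs 1 for an incident pair and 3 otherwise. Each facility costs $\phi N/h$, where $\phi$ is a rational within $\eta$ of $\gamma-1$.

In the first case the optimum is at most $(1+\phi)N\le(\gamma+\eta)N$. In the second case, opening $bh$ facilities with $b\le3$ costs at least
$$\big((\gamma-1)b+1+2e^{-b}-5\eta\big)N\ge(\gamma^2-5\eta)N,$$
since the minimum is at $b=\gamma$. For $b>3$ the same bound follows from $3\gamma-2>\gamma^2$. Take $\eta$ small and divide all costs by $(1+\phi)N$. □

Fix $k\ge1$, and put $g_i=2^{i-k}$ for $0\le i\le k$. Choose rationals $\rho\ge\gamma+2^{-k-4}$ and $\beta\in(1,\gamma)$ such that
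$$\rho-\beta\le\frac{g_0}{12},\qquad 3-\beta-\rho>\frac1{24},\qquad \rho<\frac32. \tag{3}$$
This is possible because $2^{-k-4}=g_0/16\le1/32$ and $\gamma<1.4631$. Choose an integer $R\ge2$ with $\beta':=\beta/(1-1/R)<\gamma$. Let $J$ be an instance from Lemma 4, with $N$ clients.

We build components in the order
$$Z_0,\ H_0,\ Z_1,\ H_1,\ \dots,\ H_{k-1},\ Z_k.$$
Let $s_i$ be the number of clients in the components before $Z_i$.

- $Z_i$ is a single point with $s_i+1$ clients and one facility of cost $3g_i$.
- $H_i$ is a copy of $J$ in which each client is replaced by $\mu_i:=R(2s_i+1)$ coincident clients. Opening costs are multiplied by $g_i$, and distances by $g_i/\mu_i$.

All penalties, and all distances between different components, equal a number $\Delta\ge5$ that exceeds the diameter of every component. Since $s_{i+1}=(2s_i+1)(1+RN)$, the size of the instance is polynomial for fixed $k$.

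Write $|H_l|$ and $|Z_i|$ for the numbers of clients in these components. We use the quotas
$$m_i:=|Z_i|+\sum_{l=i}^{k-1}|H_l|,\qquad i=0,\dots,k.$$

### 5.2 Analysis

Note that $\sum_{l=i}^{k-1}g_l=1-g_i$.

**Lemma 5** *If $J$ has optimum at most 1, then $OPT(m_i)\le1+2g_i$ for all $i$.*

*Proof* Serving $Z_i,H_i,\dots,H_{k-1}$ costs at most $3g_i+(1-g_i)$. □

**Lemma 6** *If $J$ has optimum at least $\beta'$, then every $k$-ranking algorithm pays more than $\rho(1+2g_i)$ for some quota $m_i$.*

*Proof* Suppose not, and let $A_i$ be the set kept for quota $m_i$. All these solutions cost less than $\Delta$. They therefore use no penalties and no connections between components. In particular, keeping a client of $Z_l$ costs $3g_l$.

Say that a set *fills* $H_l$ if it misses at most $\mu_l/R$ clients of $H_l$. It then contains at least a fraction $1-1/R$ of the copies of each client of $J$. Keeping such a set costs at least $(1-1/R)\beta'g_l=\beta g_l$ inside $H_l$.

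If $A_i$ missed all of $Z_i,\dots,Z_k$, its size would be at most $s_i+\sum_{l\ge i}|H_l|<m_i$. So the largest index $\tau$ for which $A_i$ meets $Z_\tau$ exists, and $\tau\ge i$.

Let $\tau\le l<k$. Exactly $2s_l+1$ clients precede $H_l$, and $A_i$ misses $Z_{l+1},\dots,Z_k$. Hence
$$\sum_{l'\ge l}|H_{l'}|\le m_i\le|A_i|\le(2s_l+1)+|A_i\cap H_l|+\sum_{l'>l}|H_{l'}|.$$
Thus $A_i$ fills $H_l$. The solution for $m_i$ therefore costs at least
$$\beta(1-g_\tau)+3g_\tau=\beta+(3-\beta)g_\tau.$$
If $\tau>i$, then $g_\tau\ge2g_i$. By (3), the cost then exceeds $\rho(1+2g_i)$ by at least
$$2g_i(3-\beta-\rho)-(\rho-\beta)>0,$$
a contradiction. Hence $\tau=i$ for every $i$.

There are $k+1$ sets $A_i$, so two of them, say $A_i$ and $A_j$ with $i<j$, are prefixes of the same ranking. Since $A_j$ meets $Z_j$ and $A_i$ does not, we have $A_i\subset A_j$. Consequently $A_j$ fills $H_i,\dots,H_{k-1}$ and meets both $Z_i$ and $Z_j$. Its cost is at least $\beta(1-g_i)+3g_i+3g_j$. By (3), this exceeds $\rho(1+2g_j)$ by
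$$(3-\beta)g_i+(3-2\rho)g_j-(\rho-\beta)>0,$$
again a contradiction. □

**Theorem 3** *Let $k\ge1$ be fixed. Unless P = NP, no polynomial-time $k$-ranking algorithm for the RFLPWP has ratio $\gamma+2^{-k-4}$.*

*Proof* Run such an algorithm for $m_0,\dots,m_k$, and accept if its cost for each $m_i$ is at most $\rho(1+2g_i)$. By Lemmas 5 and 6, this distinguishes the two cases of Lemma 4. □

## 6 A $(2r_k+\epsilon)$-approximation algorithm with $k$ rankings

### 6.1 The algorithm

Fix an integer $K\ge1$, and put $\kappa=1+1/K$. A *seed* is a set $X\subseteq\mathcal F$ with $|X|\le K$. Let $\mathcal F_X=\{i\notin X:f_i\le f(X)/K\}$. Seeds generalize the guess of [3,17], as in [15]. For a seed $X$ and a quota $m$, consider
$$\begin{aligned}
\min\quad& f(X)+\sum_{i\in\mathcal F_X}f_iy_i+\sum_{i,j}c_{ij}x_{ij}+\sum_jp_jz_j\\
\text{s.t.}\quad&\sum_ix_{ij}+z_j\le1,\quad\forall j\in\mathcal C,\\
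&x_{ij}\le y_i,\quad\forall i\in\mathcal F_X,\ j\in\mathcal C,\\
&\sum_{i,j}x_{ij}+\sum_jz_j=m,\qquad x,y,z\ge0,
\end{aligned}\tag{LP}$$
where $x_{ij}$ is defined for $i\in X\cup\mathcal F_X$.

Let $L(m)$ be the least optimal value over all seeds. Then $L(0)=0$ and $L(m)\le OPT(m)$. For the latter, take as $X$ the $K$ most expensive facilities of an optimal solution, or all of them if there are fewer.

For a solution of (LP), its *opening cost* is $F=f(X)+\sum_i f_iy_i$. A *part* of it is a pair $(x',z')$ with $0\le(x',z')\le(x,z)$. The part has mass $\sum x'_{ij}+\sum z'_j$ and cost $\sum c_{ij}x'_{ij}+\sum p_jz'_j$. The *service profile* $C(s)$ is the least cost of a part of mass $s$. It is nondecreasing and is computed by sorting.

Our subroutine is the greedy algorithm of [9], with penalties treated as in [2].

**Algorithm 1** *(The greedy ordering of a client set $D$ from a seed $X$)*

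Step 1. Set the time $t:=0$ and $S:=X$, and start with an empty list. At every moment, write $d_j=c(j,S)$ and $v_j=\min\{t,p_j,d_j\}$.

Step 2. Increase $t$ until all of $D$ is listed. Execute the following events one at a time, giving priority to Event 1.

- Event 1. An unlisted $j\in D$ has $\min\{p_j,d_j\}\le t$. Append $j$ to the list and set $\alpha_j:=t$.
- Event 2. Some $i\in\mathcal F_X\setminus S$ has $\sum_{j\in D}(v_j-c_{ij})^+=f_i$. Add $i$ to $S$.

Step 3. For each $s$, let $D_s$ be the first $s$ listed clients, and let $S_s$ be the set $S$ at the moment the $s$th client is listed.

The main algorithm splits the quotas into stages, working downwards from $n$. Fix a rational $r\ge r_k$, so that
$$r^{-1}+r^{-k}\le1. \tag{4}$$

**Algorithm 2** *(The $k$-ranking algorithm)*

Step 1. Constructing the stages. Set $M_0:=n$. For $\ell=0,1,\dots$, as long as $M_\ell>0$, take a solution attaining $L(M_\ell)$. Let its seed, opening cost and service profile be $X_\ell$, $F_\ell$ and $C_\ell$. Let $M_{\ell+1}$ be the largest integer $m$ with $0\le m<M_\ell$ and
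$$r\,L(m)\le F_\ell+C_\ell(m). \tag{5}$$
Put $W_\ell:=F_\ell+C_\ell(M_{\ell+1})$.

Step 2. Assigning the stages. Call stage $\ell$ *light* if $F_\ell\le2(1-1/r)W_\ell$, and *heavy* otherwise. Assign it to ranking $b\bmod k$, where $b$ is the number of heavy stages among $0,\dots,\ell-1$.

Step 3. Building the rankings. Start with $k$ empty rankings, and process the stages in decreasing order of $\ell$. Suppose that the ranking of stage $\ell$ currently has $a_\ell$ clients. Run Algorithm 1 from $X_\ell$ on all other clients. Append $D_{M_\ell-a_\ell}$ in order, and record the facilities $S_{M_\ell-a_\ell}$ for this ranking. After the last stage, complete the rankings arbitrarily.

Step 4. Answering a quota. For $M_{\ell+1}<m\le M_\ell$, keep the first $m$ clients of the ranking of stage $\ell$. Open the facilities recorded for that ranking before stage $\ell$ was processed, together with the set $S_{m-a_\ell}$ of stage $\ell$. For $m=0$, return the empty solution.

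Step 1 is well defined because $m=0$ satisfies (5).

### 6.2 Analysis

Lemmas 7 and 8 adapt known arguments. The separate charge for the last facility comes from [3] and is applied to this greedy algorithm in [15]. The factor 2 is from [9], and the weights that handle penalties are from [2].

**Lemma 7** *In Algorithm 1, keeping $D_s$ and opening $S_s$ costs at most $\kappa f(X)+\sum_{j\in D_s}\alpha_j$.*

*Proof* At every moment,
$$f(S\setminus X)+\sum_{j\in D}v_j=\sum_{j\in D}\min\{\alpha_j,t\}. \tag{6}$$
Indeed, as time passes, both sides grow at a rate equal to the number of unlisted clients. Opening $i$ lowers $\sum_jv_j$ by exactly $f_i$.

Let $t$ be the time at which the $s$th client is listed. If a facility was opened by Event 2 at time $t$ before this listing, consider the moment just before the last such opening. Otherwise consider the moment when the clock reaches $t$.

At the chosen moment, every $j\notin D_s$ has $v_j=t\le\alpha_j$. This follows from the priority of Event 1 in the first case, and from continuity in the second. So (6) becomes
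$$f(S\setminus X)+\sum_{j\in D_s}v_j=\sum_{j\in D_s}\alpha_j.$$
Each $j\in D_s$ has $\min\{p_j,c(j,S_s)\}\le v_j$. Finally, $S_s\setminus S$ has at most one member, whose cost is at most $f(X)/K$. □

**Lemma 8** *In Algorithm 1, $\alpha_j\le p_j$, and $\alpha_j\le c_{ij}$ for $i\in X$. Moreover,*
$$\sum_{j\in D}(\alpha_j-2c_{ij})^+\le f_i,\qquad\forall i\in\mathcal F_X.$$

*Proof* The first two claims follow from Event 1. Fix $i\in\mathcal F_X$, write $c_j=c_{ij}$, and assume that $U=\{j\in D:\alpha_j>2c_j\}$ is nonempty.

For the analysis, let the process continue forever. The total offer $\sum_j(v_j-c_j)^+$ never exceeds $f_i$. Some facility is open from time 0, because $X\neq\emptyset$ or $f_i=0$. Hence the first time $t_j$ at which $d_j\le t$ is finite, and $\alpha_j=\min\{t_j,p_j\}$. For $j\in U$, define
$$w_j=\frac{\alpha_j-c_j}{t_j-c_j}\in(0,1].$$

Fix $l\in U$ and a time $t$ slightly less than $t_l$. For $j\in U$, put $u_j=\min\{t,d_j\}\le t_j$. If $t_j\ge t_l$, then $u_j=t$. If $t_j<t_l$, the triangle inequality gives
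$$u_j=d_j\ge d_l-c_j-c_l>t-c_j-c_l.$$

The offer of $j$ is at least $w_j(u_j-c_j)$. This is clear if $u_j\le p_j$. Otherwise $\alpha_j=p_j$, and the offer equals $w_j(t_j-c_j)$. Letting $t$ increase to $t_l$, we obtain
$$f_i\ge\sum_{j\in U}w_j(t_l-c_j)-\sum_{j\in U:\,t_j<t_l}w_j(c_j+c_l).$$

Average these inequalities over $l\in U$ with weights proportional to $w_l$. Each unordered pair occurs at most once in the subtracted terms. Therefore
$$f_i\ge\sum_{j\in U}w_j(t_j-c_j)-\sum_{j\in U}w_jc_j\ge\sum_{j\in U}(\alpha_j-2c_j).\qquad\square$$

The next lemma shows that clients already in a ranking earn a credit against the service profile, whichever clients they are.

**Lemma 9** *Take a solution of (LP) with seed $X$, quota $M$, opening cost $F$ and service profile $C$. Let $A$ be any set of $a$ clients, and run Algorithm 1 from $X$ on $\mathcal C\setminus A$. For $a<m\le M$, keeping $D_{m-a}$ and opening $S_{m-a}$ costs at most*
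$$\kappa F+2\big(C(m)-C(a)\big).$$

*Proof* Take a cheapest part of mass $m$. At most $a$ units of its mass belong to $A$. It therefore contains a part $(x',z')$ of mass exactly $m-a$ supported outside $A$. What remains is a part of mass $a$, so $(x',z')$ costs at most $C(m)-C(a)$.

The list is sorted by $\alpha_j$, and each client carries mass at most 1. Using this, Lemma 8 and $x'_{ij}\le y_i$ for $i\in\mathcal F_X$, we get
$$\sum_{j\in D_{m-a}}\alpha_j\le\sum_{j\notin A}\alpha_j\Big(\sum_ix'_{ij}+z'_j\Big)\le\sum_{i\in\mathcal F_X}f_iy_i+2\big(C(m)-C(a)\big).$$
Lemma 7 completes the proof. □

With $K=1$ and $A=\emptyset$, Lemma 9 shows that the best run of Algorithm 1 over all seeds is a combinatorial 2-approximation for the RFLPWP. This restores the ratio stated in [17].

**Lemma 10** *For $M_{\ell+1}<m\le M_\ell$, Algorithm 2 pays at most $2\kappa\big(F_\ell+C_\ell(m)\big)$.*

*Proof* By (5), $L(M_{\ell+1})\le W_\ell/r$. Also $W_\ell\le F_\ell+C_\ell(M_\ell)=L(M_\ell)$. Hence, whenever $M_{\ell+s}$ is defined,
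$$L(M_{\ell+s})\le W_\ell/r^s,\qquad s\ge1. \tag{7}$$

We use induction in the order of Step 3. Either $a_\ell=0$, or $a_\ell=M_{\ell'}$, where $\ell'$ is the least stage above $\ell$ assigned to the same ranking. In both cases, the first $a_\ell$ clients and the facilities recorded so far cost at most $2\kappa L(a_\ell)$. By Lemma 9, the total cost is at most
$$\kappa\big(2L(a_\ell)+F_\ell+2C_\ell(m)-2C_\ell(a_\ell)\big).$$
It remains to prove $2L(a_\ell)-2C_\ell(a_\ell)\le F_\ell$. This is trivial for $a_\ell=0$, so assume $a_\ell>0$.

Case 1. Stage $\ell$ is light. Then $\ell'=\ell+1$ and $C_\ell(a_\ell)=W_\ell-F_\ell$. By (7),
$$2L(a_\ell)-2C_\ell(a_\ell)\le2F_\ell-2(1-1/r)W_\ell\le F_\ell.$$

Case 2. Stage $\ell$ is heavy. The assignment returns to the same ranking only after $k$ heavy stages, so $\ell'\ge\ell+k$. By (7) and (4),
$$2L(a_\ell)\le2W_\ell/r^k\le2(1-1/r)W_\ell<F_\ell.\qquad\square$$

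**Theorem 4** *For every fixed $k\ge1$ and $\epsilon>0$, the RFLPWP has a polynomial-time $k$-ranking algorithm of ratio $2r_k+\epsilon$. In particular, the infimum of the ratios of polynomial-time 1-ranking algorithms is 4.*

*Proof* For $m=M_\ell$, Lemma 10 gives cost at most $2\kappa L(m)$. For $M_{\ell+1}<m<M_\ell$, inequality (5) fails, so the cost is at most $2\kappa rL(m)$. Choose $K$ and $r$ with $2\kappa r\le2r_k+\epsilon$, and recall that $L(m)\le OPT(m)$.

The algorithm solves at most $n(|\mathcal F|+1)^K$ linear programs and calls Algorithm 1 at most $n$ times. Each call has at most $n+|\mathcal F|$ events. The time of each event solves a piecewise linear equation in the input data. The running time is thus polynomial.

The last claim follows from $r_1=2$, $\rho_1=4$ and Theorem 2. □

## 7 Discussions

We have shown that the primal–dual rankings of [17] cannot give a ratio below 3. Unless P = NP, no constant number of rankings of any kind lets a deterministic polynomial-time algorithm reach $\gamma$. For one ranking, the time limit costs nothing, since the threshold is 4 with or without it. For nine or more rankings, it strictly raises the threshold unless P = NP.

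Several questions remain. For $2\le k\le8$, we do not know whether $\rho_k$ can be approached in polynomial time. The first open case is $k=2$, where our bounds are 2.598 and 3.237. Theorem 3 shows that ratio $\gamma+\epsilon$ requires $\Omega(\log(1/\epsilon))$ rankings unless P = NP, and we do not know whether this many suffice. Finally, we have not treated randomized rankings.
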